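# L-tests for high dimensional independence: every diverging order and sharp moment conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

The sum $T_k$ of the $k$ largest squared sample correlations can be used to test the mutual independence of $p$ variables from $n$ observations. For normal data with $\log p=o(n^{1/2})$, Zhao and Ma (2026) showed that $T_k$ is asymptotically normal and independent of the extreme correlations when $k$ is proportional to the number $p^*$ of pairs. We extend this result to every diverging $k$, jointly over several orders, and to non-normal data. For normal data, no relation among $n$, $p$ and $k$ is needed. For other data we center $T_k$ by permutation, and the dimension enters only through $p^*/k$. If $p^*/k=O(n^\theta)$, the critical number of moments is $\max(3+\theta,\,2+2\theta)$. For $\theta<1$ we obtain a necessary and sufficient tail condition. We also show that a deterministic centering need not exist, and we derive the null limit of the Cauchy combination of L-tests.

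## 1 Introduction

Whether the coordinates of a random vector are mutually independent is a classical question of multivariate analysis. In high dimensions, most tests summarize the $p^*=p(p-1)/2$ sample correlations. The best summary depends on how many pairs are correlated, and three kinds have been studied in depth.

*Sum-type statistics* go back to Schott (2005) and are aimed at dense alternatives. Let $Z$ denote a standardized entry of the data matrix. For $p\asymp n$, Li et al. (2024) identified $x^3\mathrm P(|Z|>x)\to0$ as the condition for their universal central limit theorem. Chen et al. (2026) and Heiny et al. (2026) treated Schott's statistic for regularly varying tails and more general $p$.

*Max-type statistics* are aimed at very sparse alternatives and have Gumbel limits (Jiang, 2004; Cai and Jiang, 2011; Shao and Zhou, 2014).

*Adaptive tests* rest on the asymptotic independence of these two kinds (Li and Xue, 2015; Feng et al., 2022). There are versions for sample covariances (Heiny and Kleemann, 2023) and for power sums of rank correlations (Zhao et al., 2026). Shi (2026) isolated the Bonferroni argument behind many such results.

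Following Ma et al. (2024), Zhao and Ma (2026) interpolated between the maximum and the sum with the top-$k$ statistic $T_k$. Their main result (Theorem 4, which builds on their Theorem 3) says that, for fixed $\gamma\in(0,1]$, $T_{\lceil\gamma p^*\rceil}$ is asymptotically normal and independent of any fixed number of extremes. It assumes normal data and $\log p=o(n^{1/2})$. It does not cover the orders $1\ll k\ll p^*$, which are the ones suited to moderately sparse alternatives.

Among related results, extreme sums of i.i.d. variables are classical (Csörgő et al., 1991). Chen et al. (2019) proved a central limit theorem for covariance statistics thresholded at a level of order $\log p$. Jiang and Pham (2025) studied the empirical process of inner products of uniform points on a sphere.

We improve the theorem of Zhao and Ma as follows.

- First, we obtain the joint limit for any finite set of diverging orders, together with independence from a growing number of extremes. For normal data, the condition on $\log p$ disappears.
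- Second, we remove normality. For proportional $k$, the condition $x^3\mathrm P(|Z|>x)\to0$ suffices in every dimension. Smaller orders need more moments, according to an explicit rule.
- Third, we prove that the rule is sharp, and that our random centering cannot in general be replaced by a constant.
- Fourth, we find the joint limit of the permutation $p$-values used in the adaptive test.

The proof conditions on the sorted columns, which turns $T_k$, up to a small remainder, into a degenerate sum over pairs. As in Hall (1984) and de Jong (1987), normality is then governed by four-cycles. We bound these by the quasirandomness argument of Gowers (2008). A differential equation for the characteristic function, in the manner of Tikhomirov (1980), gives normality and independence together. It requires no limit law for the extremes.

Section 2 states the results and Section 3 discusses what remains open. The proofs are in the Appendix.

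## 2 L-tests

We work throughout under the null hypothesis of the independent component model. After a change of location and scale in each column, the data are i.i.d. copies $Z_{ti}$, $t\le n$, $i\le p$, of a fixed variable $Z$ with $\mathrm EZ=0$ and $\mathrm EZ^2=1$.

Let $s_i\in\mathbb R^n$ be the $i$th column, centered and scaled to unit length. Put $s_i=0$ if the column is constant. Then $\hat\rho_{ij}=s_i^\top s_j$. Write $Y_{ij}=n\hat\rho_{ij}^2$, order these values as $Y_{(1)}\ge\dots\ge Y_{(p^*)}$, and let $N(x)=\#\{i<j:Y_{ij}>x\}$. The L-statistic is
$$T_k=\sum_{r=1}^kY_{(r)}=\int_0^\infty\min\{N(x),k\}\,dx .$$

### 2.1 Conditions and centering

For a sequence $k=k_n\le p^*$, we assume one of the following.

**(A1)** $p^*/k=O(n^\theta)$ for some $\theta\ge0$, and
$$\lim_{x\to\infty}x^{3+\theta}\mathrm P(|Z|>x)=0\ \text{ if }\theta<1,\qquad \mathrm E|Z|^{2+2\theta}<\infty\ \text{ if }\theta\ge1 .$$

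**(A2)** $\mathrm E\exp(t_0|Z|^a)<\infty$ for some $t_0>0$ and $0<a\le1$, and $\log(p^*/k)=o(n^{a/(4-a)})$.

**(A3)** $Z\sim N(0,1)$.

The exponent in (A2) is the one found by Shao and Zhou (2014) for the maximum.

Let $\gamma=k/p^*$, let $v_\gamma$ be the $(1-\gamma)$-quantile of $\chi_1^2$, and let $\sigma_\gamma^2=\operatorname{var}\{(\chi_1^2-v_\gamma)_+\}$.

- Under (A1) or (A2), let $\mathcal G$ be the $\sigma$-field generated by the sorted columns, and put $u_k=v_\gamma$ and $c_k=1$.
- Under (A3), let $\mathcal G$ be trivial, let $u_k$ be the $(1-\gamma)$-quantile of $n\,\mathrm{Beta}(\frac12,\frac{n-2}2)$, and put $c_k=1-u_k/n$.

A subscript $\mathcal G$ denotes conditioning. Define
$$\lambda(x)=\mathrm E_{\mathcal G}N(x),\qquad \mu_k=\int_0^\infty\min\{\lambda(x),k\}\,dx,\qquad L_k=\frac{T_k-\mu_k}{c_k\sqrt{p^*}\,\sigma_\gamma}.\tag{1}$$

Under (A3), $\mu_k$ is the deterministic centering of Zhao and Ma at $\gamma=k/p^*$. Otherwise it can be computed from the column-wise permutations that their test already uses. Pool the $Y_{ij}$ from $B$ permuted samples, add the $Bk$ largest, and divide by $B$. The result tends to $\mu_k$ as $B\to\infty$.

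### 2.2 Fixed and diverging parameters

For orders $k_1,\dots,k_m$, let $R_n$ be the correlation matrix of the variables $(\chi_1^2-v_{k_r/p^*})_+$, $r\le m$, all formed from one $\chi_1^2$ variable. Let $\Phi_{R}$ be the distribution function of $N(0,R)$, and put $\mathcal F_l=\sigma(\mathcal G,Y_{(1)},\dots,Y_{(l)})$. The following is our main result.

**Theorem 1.** *Let $\min(n,p)\to\infty$, fix $m$, and let $k_1\le\dots\le k_m\le p^*$ with $k_1\to\infty$. Suppose that (A1), (A2) or (A3) holds for $k_1$, and that $l^3=o\{\min(k_1,p)\}$. Then*
$$\sup_{A\in\mathcal F_l}\ \sup_{y\in\mathbb R^m}\Big|\mathrm P\big(A\cap\{L_{k_1}\le y_1,\dots,L_{k_m}\le y_m\}\big)-\mathrm P(A)\,\Phi_{R_n}(y)\Big|\to0 .$$

**Remark 1.** (i) Take (A3), $m=1$ and $k_1=\lceil\gamma p^*\rceil$. This gives Theorem 3 of Zhao and Ma, and it gives the independence in their Theorem 4 with no condition on $p$.

(ii) Their Theorem 1, the limit law of the extremes for non-normal data, has hypotheses that imply (A2) for every $k$. Their product formulas therefore hold for such data, with $L_k$ as the second coordinate, for every diverging $k$.

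(iii) If $k=p^*$ and $Z$ is continuous, then $\mu_k=p^*n/(n-1)$. Hence Schott's statistic is asymptotically normal and independent of the maximum in every dimension, as soon as $x^3\mathrm P(|Z|>x)\to0$. Neither symmetry nor regular variation is needed.

(iv) For $\gamma'\le\gamma$, the tail bounds (3) below give
$$\mathrm E\{(\chi_1^2-v_\gamma)_+(\chi_1^2-v_{\gamma'})_+\}\le8\gamma'\{1+\tfrac12\log(\gamma/\gamma')\},$$
with asymptotic equality when $\gamma\to0$ and $\gamma'/\gamma\to\varrho>0$. In that case the correlation tends to $\sqrt\varrho\,(1-\frac12\log\varrho)$. If $\gamma'/\gamma\to0$, it tends to zero.

### 2.3 Necessity of the conditions

The next theorem is a converse to Theorem 1 under (A1).

**Theorem 2.** *Let $Z$ be any variable with mean zero and variance one, and define $L_k$ as under (A1). Fix $\theta\ge0$. Suppose that $L_k\to N(0,1)$ in distribution for all sequences $p,k$ with $k\to\infty$ and $p^*/k=O(n^\theta)$.*

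*(i) If $\theta<1$, then $x^{3+\theta}\mathrm P(|Z|>x)\to0$.*

*(ii) If $\theta\ge1$, then $\mathrm E|Z|^r<\infty$ for every $0<r<2+2\theta$.*

Thus the tail condition in (A1) is necessary and sufficient for $\theta<1$, and its exponent is optimal for $\theta\ge1$.

A random centering is needed even for bounded data and proportional $k$.

**Theorem 3.** *Let $Z$ be uniform on $(-\sqrt3,\sqrt3)$ and let $k=\lceil p^*/16\rceil$. There is a sequence $p=p(n)\to\infty$ such that*
$$\sup_{x\in\mathbb R}\mathrm P(|T_k-x|\le np)\to0 .$$

Along the same sequence, Theorem 1 gives $T_k-\mu_k=O_p(p)$.

### 2.4 Adaptive procedures

Let $P_k$ be the value at $x=T_k$ of $\mathrm P_{\mathcal G}(T_k>x)+U_k\mathrm P_{\mathcal G}(T_k=x)$, where the $U_k$ are uniform on $(0,1)$ and independent of the data. Under (A1) or (A2), this is the exact permutation $p$-value with random tie-breaking. Under (A3), it is the exact normal-theory $p$-value. For a fixed $k_0$, the Cauchy combination (Liu and Xie, 2020) is
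$$T_C=\frac1{m+1}\sum_{r=0}^m\tan\{(\tfrac12-P_{k_r})\pi\}.$$

**Theorem 4.** *Under the conditions of Theorem 1, suppose that $R_n\to R$. Then*
$$(P_{k_0},P_{k_1},\dots,P_{k_m})\xrightarrow{d}\big(U,\,1-\Phi(G_1),\dots,1-\Phi(G_m)\big),\tag{2}$$
*where $U$ is uniform on $(0,1)$ and independent of $G\sim N(0,R)$. In particular, if $k_r/k_{r+1}\to0$ for $1\le r<m$, then $T_C$ is asymptotically standard Cauchy.*

**Remark 2.** Zhao and Ma use a standard Cauchy reference for a dyadic grid of orders. Independence from the fixed-order statistic does not by itself justify this limit. By Remark 1(iv), neighboring statistics with $k=o(p^*)$ have limiting correlation about $0.95$. Formula (2) determines the limit for a dyadic grid of fixed size. A grid such as $k_r=\lceil(p^*)^{r/m}\rceil$ makes the Cauchy reference asymptotically exact.

## 3 Conclusion

Every L-statistic of diverging order is asymptotically normal and independent of the extremes, under a moment condition determined by $p^*/k$.

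Several questions remain. For $\theta\ge1$, we do not decide whether the moment of order exactly $2+2\theta$ is necessary. Theorem 2 concerns the whole class $p^*/k=O(n^\theta)$, so a particular sequence in that class may need less. We have not optimized the growth of $l$, and we do not treat a growing number of orders or power.

## 4 Appendix

Constants $C$ do not depend on $n$, $p$ or $k$. Write $\bar F(x)=\mathrm P(\chi_1^2>x)$ for $x\in\mathbb R$. The hazard rate of $\chi_1^2$ decreases to $1/2$. For $x,t\ge0$,
$$\bar F(x+t)\le e^{-t/2}\bar F(x),\qquad \bar F(x)\asymp(1+x)^{-1/2}e^{-x/2}.\tag{3}$$
Consequently, for $H\ge0$,
$$\mathrm E(\chi_1^2-v_\gamma-H)_+^2\le8\gamma e^{-H/2},\qquad \gamma/C\le\sigma_\gamma^2\le8\gamma.\tag{4}$$
We also use the fact that the average of $Y_{ij}$ over the permutations of one of its two columns is at most $n/(n-1)\le2$.

### 4.1 Technical tools

**Lemma 1.** *Let $n\ge6$, and let $\pi_1,\dots,\pi_p$ be independent Haar elements of the symmetric group $\mathfrak S_n$ or of $SO(n-1)$. For $i\neq j$, let $\xi_{ij}=\xi_{ji}$ be a bounded real function of $\pi_i^{-1}\pi_j$ with mean zero and variance $\omega_{ij}^2$. Put*
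$$S=\sum_{i<j}\xi_{ij},\qquad\omega^2=\sum_{i<j}\omega_{ij}^2,\qquad\delta=\sum_{i<j}\mathrm E\xi_{ij}^4+\sum_j\Big(\sum_{i\ne j}\omega_{ij}^2\Big)^2,\qquad\kappa=\sum_{i<j}\kappa_{ij}^2 .$$
*Here $\kappa_{ij}=|\mathrm E\,\xi_{ij}\operatorname{sgn}(\pi_i^{-1}\pi_j)|$ for $\mathfrak S_n$, and $\kappa_{ij}=0$ for $SO(n-1)$.*

*Let $g,g_1,\dots,g_p$ be $[0,1]$-valued functions of $(\pi_1,\dots,\pi_p)$. Suppose that $g_j$ does not depend on $\pi_j$, and that $\#\{j:g_j\ne g\}\le2l$ always. Then*
$$|\mathrm E(ge^{\mathrm iS})-e^{-\omega^2/2}\mathrm Eg|\le C\{(1+\omega)\sqrt\delta+\omega^2/\sqrt n+\kappa+(l^3\delta)^{1/4}\}.$$

*Proof.* Given all the elements except $\pi_i$, the element $\pi_i^{-1}\pi_j$ is Haar distributed. So the $\xi_{ij}$ on the edges of a forest are independent, and a product of $\xi$'s has mean zero if some index occurs only once. For $S_j=\sum_{i\ne j}\xi_{ij}$, this gives
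$$\sum_j\mathrm ES_j^2=2\omega^2,\qquad\sum_j\mathrm ES_j^4\le3\delta,\qquad\sum_j\mathrm E|S_j|^3\le C\omega\sqrt\delta .$$

*Step 1.* We bound the four-cycles. Write $\xi_{ij}=f_{ij}(\pi_i^{-1}\pi_j)$. Fourier inversion gives
$$\mathrm E\,\xi_{12}\xi_{23}\xi_{34}\xi_{41}=\sum_\rho d_\rho\operatorname{tr}\{\hat f_{12}(\rho)\hat f_{23}(\rho)\hat f_{34}(\rho)\hat f_{41}(\rho)\},$$
where $\rho$ runs over the irreducible representations and $d_\rho$ is the dimension. The trivial representation contributes zero. Apart from it and the sign representation, $d_\rho\ge n-1$ for both groups (see Fulton and Harris, 1991).

Plancherel's identity is $\sum_\rho d_\rho\|\hat f_{ij}(\rho)\|_{\rm HS}^2=\omega_{ij}^2$. Bound two factors by $\|\hat f_{ij}(\rho)\|_{\rm HS}\le\omega_{ij}/\sqrt{d_\rho}$, and apply the Cauchy–Schwarz inequality to the other two. This yields
$$|\mathrm E\,\xi_{12}\xi_{23}\xi_{34}\xi_{41}|\le\frac{\omega_{12}\omega_{23}\omega_{34}\omega_{41}}{n-1}+\kappa_{12}\kappa_{23}\kappa_{34}\kappa_{41}.$$
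Since $\operatorname{tr}M^4\le(\operatorname{tr}M^2)^2$ for symmetric $M$, the sum over all four-cycles is at most $C(\omega^4/n+\kappa^2)$.

*Step 2.* We have
$$\frac12\sum_jS_j^2=\sum_{i<j}\xi_{ij}^2+\sum_j\sum_{i<i'}\xi_{ij}\xi_{i'j}.$$
The first sum has mean $\omega^2$ and variance at most $\delta$. In the second moment of the second sum, only doubled paths, triangles with one doubled edge, and four-cycles survive. The doubled paths contribute at most $\delta$. The triangles contribute at most $C\delta$, because $|\mathrm E\xi_{12}^2\xi_{13}\xi_{23}|\le\frac12\omega_{12}^2(\omega_{13}^2+\omega_{23}^2)$. Hence
$$\mathrm E\Big|\frac12\sum_jS_j^2-\omega^2\Big|\le C(\sqrt\delta+\omega^2/\sqrt n+\kappa).\tag{5}$$

*Step 3.* Let $\phi(t)=\mathrm E(ge^{\mathrm itS})$. Since $\sum_jS_j=2S$ and $\mathrm E\{S_jg_je^{\mathrm it(S-S_j)}\}=0$,
$$\phi'(t)=\frac{\mathrm i}2\sum_j\mathrm E\{S_jge^{\mathrm itS}(1-e^{-\mathrm itS_j})\}+\frac{\mathrm i}2\sum_j\mathrm E\{S_j(g-g_j)e^{\mathrm it(S-S_j)}\}.$$
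By Hölder's inequality, $\sum_j|S_j||g-g_j|\le(2l)^{3/4}(\sum_jS_j^4)^{1/4}$. In the first sum, use $|1-e^{-\mathrm ix}-\mathrm ix|\le x^2/2$ and (5). It follows that $|\phi'(t)+t\omega^2\phi(t)|$ obeys the asserted bound for $0\le t\le1$. Integrating the derivative of $e^{\omega^2t^2/2}\phi(t)$ completes the proof. ∎

The next lemma is a form of Cramér's moderate deviation theorem.

**Lemma 2.** *Let $S=\sum_t\eta_t$ be a row sum of a triangular array of independent variables, and let $z=z_n\ge1$. Suppose that*
$$\Delta:=z|\mathrm ES|+z^2|\operatorname{var}S-1|+z^3\sum_t\mathrm E(|\eta_t|^3e^{z|\eta_t|})\to0 .$$
*Then $\mathrm P(S^2>x)/\bar F(x)\to1$ uniformly in $0\le x\le z^2$.*

*Proof.* For $0\le y\le z$, tilt the law by $e^{yS}$ and put $K(y)=\log\mathrm Ee^{yS}$. When $\Delta\le1$, Jensen's inequality gives $\mathrm Ee^{y\eta_t}\ge e^{-1}$. So the tilted absolute third central moments sum to $O(\Delta/z^3)$. By Taylor's formula,
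$$K(y)=y^2/2+O(\Delta),\qquad K'(y)=y+O(\Delta/z),\qquad K''(y)=1+O(\Delta/z^2).$$
By the Berry–Esseen theorem, the tilted law of $S-y$ is within $O(\Delta/z)$ of $N(0,1)$ in Kolmogorov distance. The function $x\mapsto e^{-yx}\mathbb 1(x>0)$ has total variation at most 2. Therefore
$$\mathrm P(S>y)=e^{K(y)-y^2}\big[e^{y^2/2}\{1-\Phi(y)\}+O(\Delta/z)\big]=\{1-\Phi(y)\}\{1+O(\Delta)\}.$$
The same argument applies to $-S$. ∎

Write $\bar Z_i$ for the mean of column $i$, and put $V_i^2=\sum_tZ_{ti}^2$ and $D_i^2=V_i^2-n\bar Z_i^2$.

**Lemma 3.** *Let $\mathrm E|Z|^{2\nu}<\infty$ with $1<\nu\le2$, and let $1\le w=o(n)$. For large $n$, with probability at least $1-5e^{-w}$,*
$$V_1^2\ge n\{1-C(w/n)^{1-1/\nu}\}\quad\text{and}\quad n|\bar Z_1|\le C\sqrt w\,V_1 .$$

*Proof.* For $x\ge0$ we have $e^{-x}\le1-x+x^\nu$. Hence $\mathrm P\{V_1^2\le n(1-\varepsilon)\}\le\exp(-ny\varepsilon+Cny^\nu)$ for all $y>0$. Take $y=(w/n)^{1/\nu}$.

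For the second bound, take $x=\sqrt{2w}$ in the inequality $\mathrm P\{n|\bar Z_1|\ge x(4\sqrt n+V_1)\}\le4e^{-x^2/2}$ (de la Peña et al., 2009, Theorem 2.16). ∎

In the next two lemmas, $k$ satisfies (A1), (A2) or (A3). We write $v,u,c$ for $v_\gamma,u_k,c_k$, and we put $e_{ij}=(Y_{ij}-u)/c$.

**Lemma 4.** *For fixed $t\in\mathbb R$ and $H\ge0$:*

*(i) $\mathrm E|\mathrm P(e_{12}>t\mid s_1)-\bar F(v+t)|=o(\gamma)$;*

*(ii) $\limsup_n\gamma^{-1}\mathrm E(e_{12}-H)_+^2\le8e^{-H/2}$.*

*Proof.* Write $Y=Y_{12}$. Under (A3), $Y/n\sim\mathrm{Beta}(\frac12,\frac{n-2}2)$ independently of $s_1$. We may assume that $\gamma$ converges. If the limit is positive, then $u-v\to0$ and $c\to1$. Both claims follow because $Y\xrightarrow{d}\chi_1^2$ with bounded moments.

If $\gamma\to0$, then $u\to\infty$. The density of $e_{12}$ on $(-u/c,n)$ is proportional to
$$(1+ct/u)^{-1/2}(1-t/n)^{(n-4)/2}.$$
This tends to $e^{-t/2}$ locally uniformly, and it is at most $e^{-t/4}$ for $t\ge0$ and $n\ge8$. Dominated convergence gives both claims.

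Now assume (A1) or (A2). Put $w=v+3\log n$, so that $n^2e^{-w}=o(\gamma)$. Call an event *negligible* if its probability is $O(e^{-w})$. Under (A1), $w\asymp\log n$ and $\mathrm E|Z|^{5/2}<\infty$. Under (A2), $w=o(n^{1/3})$ and $w=o\{(nw)^{a/4}\}$.

*Step 1.* We separate the large products. Let $W_t=Z_{t1}Z_{t2}$. Take $\tau=\sqrt{n/w}$ under (A1) and $\tau=\sqrt{nw}$ under (A2). Put
$$J=\{t:|W_t|>\tau\},\qquad S=n^{-1/2}\sum_{t\notin J}W_t,\qquad B_t=\sqrt n\prod_{i=1}^2\min(1,|Z_{ti}|/\sqrt n).$$
Lemma 2 applies with $z=2\sqrt w$, both to $S$ and to $S$ with one row deleted:

- Under (A1), $z\tau/\sqrt n=2$. The three quantities multiplying the powers of $z$ in $\Delta$ are $O(n^{-1/4}w^{3/4})$.
- Under (A2), $\mathrm E\exp(2t_0|W_1|^{a/2})<\infty$. On $\{|W_1|\le\tau\}$ we have $z|W_1|/\sqrt n\le2w(nw)^{-a/4}|W_1|^{a/2}=o(1)|W_1|^{a/2}$. So the three quantities are $O(n^{-1/2})$.

In particular, $\{|S|>2\sqrt w\}$ is negligible.

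The event $\{|J|>M\}$ is also negligible for a suitable constant $M$. Under (A1), this follows from $n\mathrm P(|W_1|>\tau)\le n^{-1/5}$. Under (A2), $M=0$ works.

Apply Lemma 3 with $\nu=5/4$ or $\nu=2$, respectively. Outside a negligible event, $D_i\ge\{1-o(1/w)\}\max(V_i,\sqrt n)$ for $i=1,2$, and $n^{3/2}|\bar Z_1\bar Z_2|/(D_1D_2)\le Cw/\sqrt n$. Now $\hat\rho_{12}=(\sum_tW_t-n\bar Z_1\bar Z_2)/(D_1D_2)$. So there is an event $\mathcal E_0$, with negligible complement, on which
$$\sqrt Y\le|S|+\varepsilon_n+2\sum_{t\in J}B_t,\qquad|S|\le2\sqrt w,\qquad|J|\le M.\tag{6}$$
Here $\varepsilon_n=o(w^{-1/2})$ is deterministic.

Under (A1), this step used only $\mathrm E|Z|^{5/2}<\infty$ and $w\asymp\log n$. Under those two assumptions we therefore have
$$\mathrm P\big\{Y>C(w+\max_tW_t^2/n)\big\}=O(e^{-w}).\tag{7}$$

*Step 2.* We prove the upper bounds. Let $\mathcal E=\mathcal E_0\cap\{B_t\le\eta\sqrt w\text{ for all }t\in J\}$, where $\eta>0$ is a small constant. We claim that
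$$\mathrm P(Y>x,\mathcal E)\le\{1+o(1)\}\bar F(x)\ \text{ uniformly in }x\ge0,\qquad\mathrm E(1+Y^2;\mathcal E^c)=o(\gamma).\tag{8}$$

The part of $\mathcal E$ where $J=\emptyset$ obeys the first bound, by (6) and Lemma 2. The event $\mathcal E_0^c$ contributes $O(n^2e^{-w})=o(\gamma)$ to the second. This settles (A2).

Under (A1), choose $\eta$ so small that $Y\le S^2+\frac15\log n$ on $\mathcal E$. Then only $x\le Cw$ matters. Sum over a row belonging to $J$, and apply Lemma 2 to the other rows. This gives
$$\mathrm P(Y>x,\mathcal E,J\ne\emptyset)\le Cn^{-1/5}n^{1/10}e^{-x/2}=o\{\bar F(x)\}.$$

On $\mathcal E_0\setminus\mathcal E$ we have $\max_tB_t>1$ and $Y\le C\max_tB_t^2$. Since $n^{-\theta}=O(\gamma)$, it remains to show that $n\mathrm E(B_1^4;B_1>1)=o(n^{-\theta})$. If $\theta<1$, integrating the tail condition gives
$$n\mathrm EB_1^4=n^3\{\mathrm E\min(1,Z^4/n^2)\}^2=n^3\,o(n^{-3-\theta}).$$
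If $\theta\ge1$, then $B_1\le|W_1|/\sqrt n$ gives
$$n\mathrm E(B_1^4;B_1>1)\le n^{-\theta}\mathrm E(|W_1|^{2+2\theta};|W_1|>\sqrt n)=o(n^{-\theta}).$$
This proves (8). Part (ii) follows from (8) and (4).

*Step 3.* We prove a conditional lower bound. Take $(q,b)=(5/2,\,n^{9/20})$ under (A1) and $(q,b)=(8,\,n^{1/7})$ under (A2). Let $s_{t1}$ be the coordinates of $s_1$, and put $m_t=\max(1,\sqrt n|s_{t1}|)$. By the law of large numbers, $\|s_1\|=1$ and $\sum_tm_t^q\le Cn$ with probability tending to one. Fix such an $s_1$.

Condition column 2 on the event that $|Z_{t2}|\le b/m_t$ for all $t$. This event has probability $1-O(nb^{-q})=1-o(1)$, and the entries remain independent. Under the conditional law, $S'=\sum_ts_{t1}Z_{t2}$ has summands bounded by $b/\sqrt n$, and
$$|\mathrm ES'|\le C\sqrt n\,b^{1-q},\qquad|\operatorname{var}S'-1|\le Cb^{2-q}.$$
The absolute third moments of the summands add up to $O(b/\sqrt n)$ under (A1), and to $O(n^{-1/2})$ under (A2). So Lemma 2 applies with $z=2\sqrt w$.

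The $Z_{t2}^2$ are now bounded by $b^2$ and have means at most one. Their variances are at most $b^2$ under (A1), and at most $C$ under (A2). Bernstein's inequality gives $V_2^2\le n\{1+o(1/w)\}$ outside a negligible event. Also, $Y\ge nS'^2/V_2^2$ when $S'\neq0$.

Return to the fixed number $t$ of part (i), which is trivial if $v+t<0$. For $x=v+t\ge0$, we have shown that
$$X:=\mathrm P(Y>x\mid s_1)/\bar F(x)\ge1-o_p(1).$$
By (8), $\mathrm EX\le1+o(1)$. Thus $\mathrm E|X-1|=\mathrm EX-1+2\mathrm E(1-X)_+\to0$. Since $\bar F(x)\asymp\gamma$, part (i) follows. ∎

Choose $C_0$ such that $\bar F(v-1)\le C_0\gamma/2$ for all $\gamma$. Call column $i$ *regular* if $\mathrm P(e_{ij}>-1\mid s_i)\le C_0\gamma$. Let $I_{ij}$ indicate that both $i$ and $j$ are regular. Regularity is unchanged by permuting a column, and it is nonrandom under (A3). So $I_{ij}$ is $\mathcal G$-measurable. Put $d_j=\sum_{i\ne j}I_{ij}\mathbb 1(e_{ij}>-1)$.

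**Lemma 5.** *Let $k\to\infty$. Then:*

*(i) $\mathrm P(e_{12}>-1,\,I_{12}=0)=o(\gamma)$;*

*(ii) $\sum_j\mathrm Ed_j^2\le C(k+k^2/p)$;*

*(iii) if $0\le f_n\le C$ and $f_n=0$ on $(-\infty,-1]$, then*
$$\mathrm E\Big|\sum_{i<j}f_n(e_{ij})-p^*\mathrm Ef_n(e_{12})\Big|=o(k).$$
*The same holds with $\mathrm E_{\mathcal G}f_n(e_{ij})$ in place of $f_n(e_{ij})$.*

*Proof.* Let $X=\mathrm P(e_{12}>-1\mid s_1)$. Then $\mathrm E(X;X>C_0\gamma)\le2\mathrm E|X-\bar F(v-1)|=o(\gamma)$, which gives (i).

Given $s_j$, the variable $d_j$ is stochastically dominated by a binomial variable with mean at most $C_0p\gamma$. This gives (ii).

In (iii), inserting the factors $I_{ij}$ costs $o(k)$, by (i). Terms with disjoint indices are independent, so the resulting sum has variance at most $C\sum_j\mathrm Ed_j^2=o(k^2)$. The conditional version follows from Jensen's inequality. ∎

### 4.2 Proof of Theorem 1

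The condition assumed for $k_1$ holds for every $k_r$. Write $\gamma_r=k_r/p^*$, and take any events $A_n\in\mathcal F_l$. By passing to subsequences, we may assume that $\mathrm P(A_n)$ converges and that $R_n\to R$. We may also assume that the $\gamma_r$, their ratios, and the differences of the $v_{\gamma_r}$ converge in the extended real line.

We can write $s_i=\pi_ia_i$, where the $a_i$ are $\mathcal G$-measurable and the $\pi_i$ are independent Haar elements, independent of $\mathcal G$. Under (A1) and (A2), $a_i$ is the sorted version of $s_i$ and the group is $\mathfrak S_n$. Under (A3), $a_i$ is a fixed unit vector and the group is $SO(n-1)$, acting on the vectors with zero sum. In each case $Y_{ij}=n(a_i^\top\pi_i^{-1}\pi_ja_j)^2$. In particular, the $Y_{ij}$ are pairwise independent given $\mathcal G$.

*Step 1.* We linearize $T_k$ for each $k=k_r$. Put
$$\hat u=\inf\{x\ge0:\lambda(x)\le k\},\qquad\tilde u=\inf\{x\ge0:N(x)\le k\}.$$
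Fix $|t|<1$. By Lemmas 4(i) and 5(iii), both $N(u+ct)$ and $\lambda(u+ct)$ equal $p^*\bar F(v+t)+o_p(k)$.

By (3), $p^*\bar F(v+\varepsilon)\le e^{-\varepsilon/2}k$. Likewise, $p^*\bar F(v-\varepsilon)\ge e^{\varepsilon/2}k$ if $v\ge\varepsilon$. If $v<\varepsilon$, we use instead that $u/c=v+o(1)$ and $\hat u,\tilde u\ge0$. It follows that
$$\hat u-u=o_p(c),\qquad\tilde u-u=o_p(c).\tag{9}$$

Let $\Psi(x)=\int_x^\infty(N-\lambda)$. The integral formulas for $T_k$ and $\mu_k$ give
$$T_k-\mu_k=\Psi(\hat u)-\int_0^{\hat u}(k-N)_+-\int_{\hat u}^\infty(N-k)_+ .\tag{10}$$
The two integrands vanish outside the interval between $\hat u$ and $\tilde u$. We have $\lambda(\hat u)\le k\le\lambda(\hat u-)$. By monotonicity, the two integrals therefore add up to at most
$$|\tilde u-\hat u|\,\big\{|N(\hat u)-\lambda(\hat u)|+|N(\hat u-)-\lambda(\hat u-)|\big\}.$$

On the event $\{\hat u>u-c\}\in\mathcal G$, pairwise independence bounds the conditional variances of $N(\hat u)$ and $N(\hat u-)$ by $\lambda(u-c)$. It bounds that of $\Psi(\hat u)-\Psi(u)$ by $(\hat u-u)^2\lambda(u-c)$. Moreover, $\mathrm E\lambda(u-c)=O(k)$. Hence (9) and (10) give $T_k-\mu_k=\Psi(u)+o_p(c\sqrt k)$. In other words,
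$$L_k=\frac1{\sqrt{p^*}\sigma_\gamma}\sum_{i<j}\{(e_{ij})_+-\mathrm E_{\mathcal G}(e_{ij})_+\}+o_p(1).$$

*Step 2.* We truncate. Fix $H\ge1$, let $h(t)=\min(t_+,H)$, and put
$$L_k^H=\frac1{\sqrt{p^*}\sigma_\gamma}\sum_{i<j}I_{ij}\{h(e_{ij})-\mathrm E_{\mathcal G}h(e_{ij})\}.$$
By pairwise independence, (4), and Lemmas 4(ii) and 5(i),
$$\limsup_n\mathrm P(|L_k-L_k^H|>\varepsilon)\le C\varepsilon^{-2}e^{-H/2}.\tag{11}$$

*Step 3.* We compute the covariances. Let $k'\le k$ be two of the orders, possibly equal, and mark the quantities belonging to $k'$ with a prime. We claim that
$$\operatorname{cov}_{\mathcal G}(L_k^H,L_{k'}^H)=\frac{\operatorname{cov}\{h(\chi_1^2-v),h(\chi_1^2-v')\}}{\sigma_\gamma\sigma_{\gamma'}}+o_p(1).\tag{12}$$

First, for every order, $\operatorname{var}\{\mathrm E_{\mathcal G}h(e_{12})\}=o(\gamma)$. This is trivial under (A3). Under (A1) or (A2) with $\gamma\to0$, it follows from $\mathrm E_{\mathcal G}h(e_{12})\le2H/v\to0$ and $\mathrm Eh(e_{12})=O(\gamma)$.

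If $\gamma$ has a positive limit, we use the combinatorial Berry–Esseen bound of Bolthausen (1984). For nonzero $a_1,a_2$, it states that
$$\sup_x|\mathrm P_{\mathcal G}(\sqrt{n-1}\,\hat\rho_{12}\le x)-\Phi(x)|\le C\sqrt n\,\|a_1\|_3^3\|a_2\|_3^3 .$$
The right side is $o_p(1)$, because $\|a_i\|_3^3\le\|a_i\|_{5/2}^3=O_p(n^{-3/10})$. So the bounded variable $\mathrm E_{\mathcal G}h(e_{12})$ converges in probability to a constant, and its variance tends to zero.

By pairwise independence, the left side of (12) is a sum of conditional covariances, one for each pair. Lemma 5(i) and the Cauchy–Schwarz inequality allow us to drop the factors $I_{ij}I'_{ij}$. Apply Lemma 5(iii), for $k'$, to the products $h(e_{ij})h(e'_{ij})$. Apply the variance bound just proved to the products of conditional means. The left side of (12) becomes
$$\operatorname{cov}\{h(e_{12}),h(e_{12}')\}/(\sigma_\gamma\sigma_{\gamma'})+o_p(1).$$

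Integrating Lemma 4(i) over $[0,H]$ gives $\mathrm Eh(e_{12})=\mathrm Eh(\chi_1^2-v)+o(\gamma)$, and likewise for $k'$. It remains to compare the mixed moments.

If $\gamma'/\gamma\to0$, both mixed moments are $O(\gamma')=o(\sqrt{\gamma\gamma'})$.

Otherwise $v'-v\to d<\infty$, and then $(u'-u)/c\to d$ and $c'/c\to1$. This is immediate under (A1) and (A2). Under (A3), it follows from $\mathrm P\{e_{12}>(u'-u)/c\}=\gamma'$, Lemma 4(i), (3), and the identity $c'/c=1-(u'-u)/(nc)$. Hence, uniformly,
$$h(e_{12})h(e'_{12})=h(e'_{12}+d)h(e'_{12})+o(1)\mathbb 1(e'_{12}>0).$$
The same relation holds for the $\chi_1^2$ counterparts. Integrating Lemma 4(i), for $k'$, against the derivative of $h(t+d)h(t)$ proves (12).

By (4), the fraction in (12) differs from the corresponding entry of $R_n$ by at most $Ce^{-H/4}$.

*Step 4.* Fix $t\in\mathbb R^m$, and write $\sum_rt_rL_{k_r}^H=\sum_{i<j}\xi_{ij}$. We apply Lemma 1 conditionally on $\mathcal G$. In this step, constants may depend on $t$ and $H$.

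We have $|\xi_{ij}|\le Ck_1^{-1/2}$ and $\sum_i\omega_{ij}^2\le C\sum_rk_r^{-1}\mathrm E_{\mathcal G}d_j^{(r)}$, where $d_j^{(r)}$ is $d_j$ for the order $k_r$. Thus $\mathrm E\omega^2\le C$, and Lemma 5(ii) gives
$$\mathrm E\delta\le C(1/k_1+1/p).$$

We next bound $\kappa$ under (A1) and (A2). At least $n/2$ coordinates of $a_i$ lie in $[-\sqrt{2/n},\sqrt{2/n}]$, so two of them differ by at most $Cn^{-3/2}$. Compose $\pi_i$ on the right with the transposition of these two coordinates. This preserves its law and reverses its sign, and it changes $\sqrt{Y_{ij}}$ by at most $C/n$.

The map $y\mapsto h(y^2-v)$ has Lipschitz constant $2\sqrt{v+H}$ and vanishes for $y^2\le v$. Therefore
$$|\mathrm E_{\mathcal G}\,h(e_{ij})\operatorname{sgn}(\pi_i^{-1}\pi_j)|\le Cn^{-1}\sqrt{v+H}\;\mathrm P_{\mathcal G}(e_{ij}>0).$$
It follows that $\mathrm E\kappa\le C(v_{\gamma_1}+H)/n^2\to0$.

Finally, given $\mathcal G$, the indicator $g$ of $A_n$ is a function of $(Y_{(1)},\dots,Y_{(l)})$. Let $g_j$ be the same function of the $l$ largest values among the pairs not containing $j$. Any $l$ top pairs involve at most $2l$ indices, and $g_j=g$ for all other $j$.

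The bound in Lemma 1 is therefore $o_p(1)$. Take expectations by bounded convergence, use (12), and let $H\to\infty$ with the help of (11). We obtain
$$\mathrm E\Big\{\mathbb 1_{A_n}\exp\Big(\mathrm i\sum_rt_rL_{k_r}\Big)\Big\}-\mathrm P(A_n)e^{-t^\top Rt/2}\to0 .$$
Lévy's continuity theorem for finite measures gives weak convergence. Since $\Phi_R$ is continuous, the distribution functions converge uniformly, and so does $\Phi_{R_n}$. The events $A_n$ were arbitrary, so the theorem follows. ∎

### 4.3 Proof of Theorem 2

We place two large entries in the same row and then separate them by a permutation. This changes $T_k$ and leaves $\mu_k$ unchanged.

*Step 1.* We set up the comparison. Let $n^{1/4}\ll z\le\sqrt n$, and put $\psi=\mathrm P(|Z|>z)$ and $\Delta=z^4/n$. Suppose that, along a subsequence,
$$p\psi\sqrt n\ge2,\qquad k\le10^{-4}\Delta^2.\tag{13}$$
Let $\mathrm Q$ be the law conditioned on $|Z_{11}|>z$ and $|Z_{12}|>z$. A prime now refers to the data obtained by permuting column 1 uniformly at random.

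Let $K$ count the triples $(t,i,j)$ with $i<j$, $|Z_{ti}|>z$ and $|Z_{tj}|>z$. Then $\mathrm EK=np^*\psi^2\ge1$ and $\operatorname{var}K\le\mathrm EK+np^3\psi^3$. So $\mathrm EK^2\le3(\mathrm EK)^2$ for large $n$.

Let $f$ be a $[0,1]$-valued function of the data that is invariant under reordering the rows and reordering the columns. By symmetry and the Cauchy–Schwarz inequality,
$$\mathrm E_{\mathrm Q}f=\mathrm E(Kf)/\mathrm EK\le\sqrt{3\mathrm Ef}.$$
Under $\mathrm Q$, a common random reordering of the rows makes all the primed columns independent and exchangeable. For an invariant event $\mathcal A$, we may therefore take $f=\mathbb 1_{\mathcal A}$ and $f=\mathrm P_{\mathcal G}(\mathcal A)$ to get
$$\mathrm Q(\text{data}\in\mathcal A)\le\sqrt{3\mathrm P(\mathcal A)},\qquad\mathrm Q(\text{primed data}\in\mathcal A)\le\sqrt{3\mathrm P(\mathcal A)}.\tag{14}$$

Under $\mathrm Q$, the numerator of $\hat\rho_{12}$ is $\{1+o_p(1)\}Z_{11}Z_{12}$, because the other rows contribute $O_p(\sqrt n)$. Also $D_i^2=\{1+o_p(1)\}(n+Z_{1i}^2)$ for $i=1,2$. Hence
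$$Y_{12}\ge\{1-o_p(1)\}\Delta/4,\qquad\text{whereas}\qquad Y_{12}'=O_p(1).$$

Suppose that we can show
$$T_k-T_k'\ge Y_{12}-o_p(\Delta)\quad\text{under }\mathrm Q.\tag{15}$$
Let $\mathcal A=\{|T_k-\mu_k|\ge\Delta/10\}$. Since $\mu_k'=\mu_k$, one of the two data sets then lies in $\mathcal A$ with $\mathrm Q$-probability tending to one. By (14), $\liminf\mathrm P(\mathcal A)\ge1/12$ along the subsequence. By (4) and (13), $\mathcal A\subset\{|L_k|\ge3\}$. This contradicts $L_k\to N(0,1)$.

So it is enough, when the asserted tail condition fails, to find admissible $p,k$ that satisfy (13) and (15).

*Step 2.* We prove (i). Suppose that the tail condition fails, and take $z=\sqrt n$, so that $\Delta=n$. There are two cases.

- All moments of order below 3 are finite. For some $\varepsilon\in(0,1)$, we have $\psi\ge\varepsilon n^{-(3+\theta)/2}$ along a subsequence. Take $p=\lceil2n^{1+\theta/2}/\varepsilon\rceil$, $k=\lfloor10^{-4}n^2\rfloor$ and $r\in(2+\theta,3)$.
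- Some moment of order below 3 is infinite. For some $\varepsilon\in(0,1/4)$, we have $\psi\ge n^{-3/2+2\varepsilon}$ along a subsequence. Take $p=\lceil n^{1-\varepsilon}\rceil$, $k=p^*$ and $r=2$.

In both cases (13) holds, $p^*/k=O(n^\theta)$, $\mathrm E|Z|^r<\infty$ and $p=o(n^{r/2})$.

Note that $D_3^2\ge\frac12\sum_{t\le n/2}(Z_{2t,3}-Z_{2t-1,3})^2$, a sum of i.i.d. nonnegative variables with mean one. So $\mathrm P(D_3^2<n/4)$ is exponentially small. Together with the Marcinkiewicz–Zygmund inequality, this gives $\mathrm E(Y_{13}^{r/2}\mid s_1)\le C$, uniformly in $s_1$.

Let $N_1(x)=\#\{j\ge3:Y_{1j}>x\}$. Given $s_1$ and $s_1'$, the counts $N_1(x)$ and $N_1'(x)$ are binomial with the same mean, which is at most $Cpx^{-r/2}$. Consequently,
$$\mathrm E_{\mathrm Q}\int_0^n|N_1-N_1'|\le C\sqrt p\,n^{1-r/4}=o(n).$$

Next, $T_k=\min_x\{kx+\sum_{i<j}(Y_{ij}-x)_+\}$, and the minimum is attained at $x=Y_{(k)}$. Using this same $x$ to bound $T_k'$ gives
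$$T_k-T_k'\ge Y_{12}-Y_{(k)}-Y_{12}'-\int_0^n|N_1-N_1'| .$$
Finally, $\mathrm E_{\mathrm Q}Y_{(k)}\le(n+2p^*)/k=o(n)$. This proves (15).

*Step 3.* We prove (ii). Let $\beta=\sup\{r:\mathrm E|Z|^r<\infty\}$. Part (i), applied with every exponent below one, gives $\beta\ge4$. Suppose that $\beta<2+2\theta$. Choose $\varepsilon>0$ small, and then $\eta>0$ much smaller. Put
$$z=n^{1/4+\varepsilon},\qquad p=\lceil2z^{\beta+\eta}/\sqrt n\rceil,\qquad k=\lceil n^\varepsilon\rceil,\qquad r=\beta-\eta .$$
Then $\Delta=n^{4\varepsilon}$ and $p^2=n^{\beta/2-1+O(\varepsilon)}=O(n^\theta)$. By the definition of $\beta$, we have $\psi\ge z^{-\beta-\eta}$ along a subsequence. So (13) holds.

Apply (7) with $w=(\theta+1)\log n$. With $\mathrm P$-probability tending to one,
$$Y_{ij}\le C\big(\log n+\max_tZ_{ti}^2Z_{tj}^2/n\big)\quad\text{for all }i<j.\tag{16}$$
Let $x=n^{4\varepsilon-\varepsilon/\beta}$. By (16) and Markov's inequality,
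$$N(x)=O_p\{p^2n(nx)^{-r/2}\}=O_p(n^{\varepsilon/2+O(\eta)})=o_p(k).$$
Thus $Y_{(k)}\le x=o(\Delta)$ with probability tending to one. By (14), this statement and (16) also hold under $\mathrm Q$, for both data sets.

Since $\mathrm E_{\mathrm Q}\sum_t|Z_{t1}|^r\le C(n+1/\psi)$,
$$\mathrm Q\Big(\max_{t\le n,\;j\ge3}|Z'_{t1}Z_{tj}|>\sqrt n\Big)\le Cpn^{-r/2}(n+1/\psi)\le n^{O(\varepsilon)}(n^{1/2-\beta/4}+n^{-1/2})\to0 .$$
Hence $\max_jY'_{1j}=O_p(\log n)$.

Let $T_k^-$ be the statistic computed without column 1. Then $T_k'\le T_k^-+O_p(k\log n)$ and $T_k\ge T_k^-+Y_{12}-Y_{(k)}$. This proves (15). ∎

### 4.4 Proof of Theorem 3

Fix $n\ge3$ and let $p\to\infty$. The law of $s_1$ has a density and full support on the unit sphere of zero-sum vectors. So $Y_{12}$ has a continuous law with support $[0,n]$. Let $u$ be its $15/16$-quantile.

As in (10), $T_k$ differs from $ku+\sum_{i<j}(Y_{ij}-u)_+$ by at most $|\tilde u-u|\,|N(u)-k|=o_p(1)O_p(p^{3/2})$. Put
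$$g_n(s)=\mathrm E\{n(s^\top s_2)^2-u\}_+ .$$
By the central limit theorem for U-statistics (Hoeffding, 1948), there are constants $x_{n,p}$ such that $p^{-3/2}(T_k-x_{n,p})\xrightarrow{d}N(0,\operatorname{var}g_n(s_1))$.

We show that this variance is positive for large $n$. As $n\to\infty$, we have $u\to v_{1/16}>3$ and $\liminf\mathrm Eg_n(s_1)>0$. Let $s$ be the unit vector proportional to $(n-1,-1,\dots,-1)$. Then $n(s^\top s_2)^2\to Z_{12}^2\le3$ almost surely. The means converge too, so the convergence holds in $L^1$, and $g_n(s)\to0$. The continuous function $g_n$ is therefore not constant, and $\operatorname{var}g_n(s_1)>0$.

For each large $n$, it follows that $\sup_x\mathrm P(|T_k-x|\le np)\to0$ as $p\to\infty$. Choose $p(n)\ge n$ so that this supremum is at most $1/n$. ∎

### 4.5 Proof of Theorem 4

Theorem 1 with $A\in\mathcal G$ shows that $\mathrm P_{\mathcal G}(L_{k_r}\le y)\to\Phi(y)$ in probability. By monotonicity, the convergence is uniform in $y$. Hence $P_{k_r}=1-\Phi(L_{k_r})+o_p(1)$ for $r\ge1$.

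The variable $P_{k_0}$ is exactly uniform, and it is $\mathcal F_{k_0}$-measurable once $U_{k_0}$ is fixed. Theorem 1 with $l=k_0$ now gives (2).

If the successive ratios tend to zero, then $R$ is the identity matrix by Remark 1(iv). An average of independent standard Cauchy variables is standard Cauchy. ∎
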